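# Drafting to the Median: What does it cost to fix the horizon in advance?

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-token prediction (MTP) decoder commits to a speculation horizon before it sees any draft token. The usual choice is the horizon with the most expected tokens per second in the current context, and recent regret bounds take this rule as their benchmark. We ask how much completion time is lost by committing, and whether the benchmark commits well. It need not. With exact acceptance probabilities and zero regret, it can be $\sqrt K/4$ times slower than a fixed window, where $K$ is the largest horizon. For autoregressive drafters and affine costs, its worst-case ratio to an oracle is $\frac12\sqrt K+O(1)$.

We then determine the unavoidable loss, comparing the best policy that commits with the best rule that stops token by token. The worst-case ratio tends to $e$ for autoregressive drafters. It is $\Theta(\log K/\log\log K)$ when a new draft is never more likely to fail than the remainder of an old one, $\Theta(\log K)$ when this holds up to a constant factor, and $\Theta(K)$ in general. One rule attains all four orders without knowing the round costs: draft to the median of the acceptance survival curve. With predicted hazards, its guarantee acquires an additive term linear in the prediction loss.

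## 1 Introduction

Speculative decoding checks several drafted tokens in one target pass while preserving the target distribution (Leviathan et al., 2023; Chen et al., 2023). An autoregressive drafter can reconsider the draft length after every token. MTP heads (Gloeckle et al., 2024; Cai et al., 2024) produce their tokens together, which led Anand et al. (2026) to study horizons chosen before drafting. Their controller, AMTP, learns the rejection hazards and has sublinear regret against the *throughput rule*. At each visited context, this rule maximizes the round's expected number of tokens divided by its cost.

Suppose that learning has succeeded and the hazards are known exactly. Is the decoder now nearly as fast as it could be? There are two possible losses. The throughput rule may be a poor way to choose a horizon in advance, and choosing in advance may itself be expensive. Throughput regret measures neither, because it compares single rounds at the contexts that the controller happens to visit.

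We measure both losses in expected completion time. Our contributions are the following.

- **The throughput rule can forfeit the whole speedup.** It can run at the speed of plain decoding while a fixed window is $\sqrt K/4$ times faster. We find its worst case up to an additive constant for autoregressive drafters and affine costs (§4.1).
- **The median rule.** We compare drafting to the median with an oracle that never pays for a discarded token. The guarantee holds for every nondecreasing subadditive cost at once (§5.1).
- **The price of commitment.** We prove matching lower bounds for all policies that fix the horizon in advance, including those that know both models. For autoregressive drafters, a planning rule attains the optimal constant $e$ and is never slower in expectation than any fixed window (§5.2).
- **Prediction error.** The survival-weighted loss that AMTP minimizes enters the median rule's guarantee linearly, with no margin condition (§5.3).

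## 2 Related Work

**Throughput-based horizons.** Leviathan et al. (2023) maximize throughput under i.i.d. acceptance. AMTP, LibraSpec (Lin et al., 2026) and CurveK (Wang et al., 2026) maximize an estimate of the same ratio anew in each round. The closest guarantee to ours is Corollary 3 of Anand et al. (2026), which bounds completion time through a lower bound on the best throughput at every visited context. Our examples are consistent with that bound, since it makes no comparison with a policy that visits other contexts. This is the distinction between regret and policy regret (Arora et al., 2012). BanditSpec (Hou et al., 2025) compares whole runs, but against the best fixed configuration.

**Objectives that span several rounds.** SpecDec++ (Huang et al., 2024) treats token-by-token stopping as a Markov decision process. It gives a sufficient condition for stopping, namely that the rejection probability exceeds a problem-dependent threshold, and it describes a no-waste oracle for greedy decoding. The median rule is a pre-draft version of such a threshold rule. Our contribution is its competitive analysis with a universal threshold.

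Zhao and Cai (2026), extending Yin et al. (2024), analyze round counts by conditioning on the output text, and we use their representation. They show that *training* a first-order drafter to maximize accepted length can lose a factor greater than $1+1/(3K+9)$. We keep the drafter fixed and vary only the horizon.

**Bidding and inspection.** Our autoregressive upper bound adapts three classical tools: inspection schedules (Barlow et al., 1963), open-loop feedback control (Bertsekas, 2005), and randomized online bidding, whose optimal ratio is $e$ (Chrobak et al., 2008). These do not cover MTP, where restarting changes the position of the next rejection. There we charge rounds to an entropy budget, a device familiar from Russo and Van Roy (2016). To our knowledge, the price of fixing the horizon in advance has not been determined for any of these drafter classes.

## 3 Speculation as a Scheduling Problem

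### 3.1 One Text, Many Drafts

The target $p$ generates $X_1,\dots,X_N$ over a finite vocabulary. The length $N$ is a bounded stopping time, such as a budget or an end-of-sequence position. A round that starts after position $n$ drafts from causal proposals $q_{n,i}(\cdot\mid x_{<i})$ for $i>n$. This covers independent and correlated heads. The drafter is *autoregressive* if $q_{n,i}$ does not depend on $n$.

A horizon $k\in\{0,\dots,K\}$ commits at most $m=k+1$ tokens, including the correction or bonus token. We call $m$ the *window* and put $M=K+1$. The round costs $c(m)>0$, where $c$ is nondecreasing and subadditive:
$$c(m+m')\le c(m)+c(m')\qquad\text{for }m+m'\le M.$$
Thus one pass costs no more than two passes over the same positions. We set $c(0)=0$.

The standard verifier outputs a token $x$ with probability $p(x)$, and outputs it as an accepted proposal with probability $\min\{p(x),q(x)\}$. We may therefore sample the text first and decide acceptance afterwards. Let $U_1,U_2,\dots$ be independent uniforms on $(0,1)$. Let $\mathcal F_n$ be generated by $X_{\le n}$, $U_{\le n}$ and an independent seed. Discarded draft tokens can be simulated from this information, so they need no separate treatment.

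**Definition 1 (Reach).** For $n<N$, the reach $\tau_n$ is the first $i>n$ such that
$$U_i>\frac{q_{n,i}(X_i\mid X_{<i})}{p(X_i\mid X_{<i})},\qquad\text{or}\quad i=n+M,\qquad\text{or}\quad i=N.$$

Each $\tau_n$ is a stopping time. A round from $n$ with window $m$ ends at $\min\{n+m,\tau_n\}$. The acceptance survival and the expected gain are
$$s_{n,j}=\Pr(\tau_n>n+j\mid\mathcal F_n),\qquad G_n(k)=1+\sum_{j=1}^k s_{n,j}.$$
Note that $s_{n,0}=1$ and $s_{n,M}=0$.

### 3.2 Policies, the Oracle and Freshness

A *pre-draft policy* chooses an $\mathcal F_n$-measurable window when it starts a round at $n$. A *token-by-token rule* may decide after each drafted token whether to draft another, and pays $c(k+1)$ if it drafts $k$ tokens. We write $J$ for the total cost of a run.

**Definition 2 (Oracle).** A *schedule* is a sequence of stopping times $0=a_0<a_1<\cdots$ that ends at $N$ and satisfies $a_{j+1}\le\tau_{a_j}$. The oracle cost is
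$$\mathrm{OPT}=\inf_{\text{schedules}}\ \mathbb E\sum_j c(a_{j+1}-a_j).$$

The round boundaries of either kind of decoder form a schedule, because accepted proposals coincide with the text. Each round costs at least what the oracle pays for it. Hence $\mathbb EJ\ge\mathrm{OPT}$ for both kinds.

With MTP heads, the proposal for a position depends on where the round began. A later draft has more context and uses a nearer head, so one expects it to do at least as well. The next definition makes this precise.

**Definition 3 (Freshness).** For $\kappa\ge1$, a drafter is *$\kappa$-fresh* if for all $t\le n<i$,
$$\Pr(\tau_n\le i\mid\mathcal F_n)\le\kappa\,\Pr(\tau_t\le i\mid\mathcal F_n)\qquad\text{on }\{\tau_t>n\}.\tag{1}$$
It is *fresh* if this holds with $\kappa=1$. It is *monotone* if $\tau_t\le\tau_n$ almost surely whenever $t\le n<N$.

Autoregressive drafters are monotone, and monotone drafters are fresh. Freshness compares only survival curves, so a new draft may still fail before an old one on most texts.

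## 4 Horizon Control with Known Hazards

### 4.1 Maximizing throughput

The throughput rule chooses $k\in\arg\max_k G_n(k)/c(k+1)$ using the true survival curve. Its throughput regret is zero by definition.

**Example 1 (Zero regret, no speedup).** Let $K\ge3$, $\beta=K^{-1/2}$ and $c(k+1)=1+\beta k$. Fix $\epsilon\in(\beta,1)$. The text consists of a fixed number of independent blocks. Each block is $0^K1$ with probability $\epsilon$ and is the single token $1$ otherwise.

The drafter always proposes $0$, so it is autoregressive and also has independent heads. It resembles a drafter that guesses that a long span is about to be copied.

At the start of a block, $s_{n,j}=\epsilon$ for $1\le j\le K$. The throughput $(1+\epsilon k)/(1+\beta k)$ is strictly increasing in $k$. The rule therefore chooses $K$, finishes the block in one round, and repeats.

If $K$ is a square, the fixed horizon $\sqrt K$ costs $2$ per round and needs $\lceil(K+1)/(\sqrt K+1)\rceil=\sqrt K$ rounds for a long block. The expected costs per block are as follows.

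| Decoder | Expected cost | Limit as $\epsilon\downarrow\beta$ | Limit at $K=16$ |
|---|---|---|---|
| Plain decoding | $1+\epsilon K$ | $1+\sqrt K$ | 5 |
| Throughput rule | $1+\beta K$ | $1+\sqrt K$ | 5 |
| Fixed horizon $\sqrt K$ | $2(1-\epsilon+\epsilon\sqrt K)$ | $4-2\beta$ | 3.5 |
| Median rule (§4.2), $\epsilon<\frac12$ | $1+\epsilon(1+\beta(K-1))$ | $2+\beta-\beta^2$ | 2.19 |
| Oracle | $1+\epsilon\beta K$ | $2$ | 2 |

The throughput ratio credits a long window with every token of a rare long run. It overlooks that a short window would discover the run cheaply, and that later rounds could collect those tokens. The comparison with the fixed horizon is unchanged if $k=0$ is forbidden, as it is in AMTP.

**Theorem 1 (Worst case of the throughput rule).** *Let $K\ge3$. For every autoregressive drafter and every cost $c(k+1)=1+\beta k$ with $0\le\beta\le1$, the throughput rule satisfies*
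$$\mathbb EJ\le\Bigl(\tfrac12\sqrt{K+1}+2\Bigr)\mathrm{OPT}.$$
*No factor smaller than $\frac12(\sqrt K+1)$ is valid for all such instances.*

The lower bound is Example 1, and Appendix A proves the upper bound.

### 4.2 Two alternatives

**The median rule.** The first alternative changes only AMTP's selection step, and it needs no cost model.

> **Algorithm 1: Drafting to the median**
>
> At each round start $n$:
> 1. Obtain the survival curve $s_{n,0},\dots,s_{n,K}$, or a forecast of it.
> 2. Let $k$ be the largest $j\le K$ with $s_{n,j}\ge\frac12$.
> 3. Draft $k$ tokens and run the unchanged verifier.

**The planning rule.** For an autoregressive drafter, the rejection test in Definition 1 does not depend on $n$. Call a position a *break* if this test rejects it or if it equals $N$. Every decoder ends a round at every break. Let $L_n$ be the distance from $n$ to the next break, which may exceed $M$.

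A *plan* is a sequence of windows $\pi=(m_1,m_2,\dots)$. Define
$$\operatorname{cost}(\pi,\ell)=\sum_{i\ge1}c(m_i)\,\mathbf 1\{m_1+\dots+m_{i-1}<\ell\},\qquad V_n=\min_\pi\mathbb E[\operatorname{cost}(\pi,L_n)\mid\mathcal F_n].$$
Given the conditional law of $L_n$, this is a shortest-path problem in which the edge $j\to j+m$ has weight $c(m)\Pr(L_n>j\mid\mathcal F_n)$. The planning rule plays the first window of an optimal plan and then plans again.

In the idealized i.i.d. model $\Pr(L_n>j)=\alpha^j$, a constant plan is optimal. Its cost is $c(m)/(1-\alpha^m)$, which is inversely proportional to throughput. Planning and throughput maximization therefore agree in the model for which the latter was derived.

## 5 From Survival to Completion Time

We first bound the cost of the median rule. We then show that no pre-draft policy improves on its order, and finally allow for prediction errors. The proofs are in Appendices B and C.

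### 5.1 The median rule against the oracle

For $0<\theta\le\frac12$, call a round from $n$ with window $m$ *$\theta$-balanced* if
$$\Pr(\tau_n\ge n+m\mid\mathcal F_n)\ge\theta\qquad\text{and}\qquad\Pr(\tau_n\le n+m\mid\mathcal F_n)\ge\theta.\tag{2}$$
Such a round has a fair chance of using its whole window, and a fair chance of going as far as its draft can go. With the true survival curve, every round of Algorithm 1 is $\frac12$-balanced.

**Lemma 1 (Catching up with an old draft).** *Fix a pre-draft policy and positions $t\le n$. Given $\mathcal F_n$, the expected number of $\theta$-balanced rounds that start in $[n,\tau_t)$ is at most*
$$\Gamma_\theta=\begin{cases}1/\theta&\text{for a monotone drafter},\\[2pt] (1+o(1))\,\dfrac{\ln K}{\theta\ln\ln K}&\text{for a fresh drafter},\\[6pt] 2\kappa(1+\ln M)/\theta^2&\text{for a $\kappa$-fresh drafter},\\[2pt] M&\text{for any drafter}.\end{cases}$$
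*The $o(1)$ term depends only on $K$ and $\theta$, and vanishes as $K\to\infty$.*

The idea in the fresh case is the following. Suppose that the new draft survives longer in distribution, yet almost always fails first. It must then fail just before the old one, as measured in quantiles, so its failure reveals a great deal about $\tau_t$. This cannot happen often, because $\tau_t$ has entropy at most $\ln M$.

**Theorem 2 (Competitive ratio).** *For every pre-draft policy and every nondecreasing subadditive cost, the expected total cost of the $\theta$-balanced rounds is at most $\rho_\theta\,\mathrm{OPT}$, where $\rho_\theta=(1+\Gamma_\theta)/\theta$. In particular, the median rule satisfies*
$$\frac{\mathbb EJ}{\mathrm{OPT}}\le\begin{cases}6&\text{for a monotone drafter},\\ (4+o(1))\ln K/\ln\ln K&\text{for a fresh drafter},\\ 18\kappa(1+\ln M)&\text{for a $\kappa$-fresh drafter},\\ 2M+2&\text{for any drafter}.\end{cases}$$

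Fixed windows have no comparable guarantee. Take the text of Example 1 with $\epsilon=K^{-1/2}$ and $c(m)=\sqrt m$. The oracle pays $O(1)$ per block, whereas every fixed window $m$ pays at least $\sqrt m\,(1-\epsilon+\epsilon M/m)=\Omega(K^{1/4})$.

### 5.2 The price of commitment

**Theorem 3 (Planning).** *For every autoregressive drafter, the planning rule satisfies $\mathbb EJ\le e\cdot\mathrm{OPT}$. Its expected cost is also at most that of every fixed window.*

For a given instance, divide the least expected cost of a pre-draft policy by the least expected cost of a token-by-token rule. Both may use full knowledge of the instance. The *price of commitment* of a class of drafters is the supremum of this ratio over targets, drafters in the class, and nondecreasing subadditive costs.

**Theorem 4 (Price of commitment).** *As $K\to\infty$, the price of commitment is as follows.*

| Drafter class | Price |
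|---|---|
| Autoregressive | $e-o(1)$ |
| Fresh | $\Theta(\log K/\log\log K)$ |
| $\kappa$-fresh, for fixed $\kappa>1$ | $\Theta(\log K)$ |
| Arbitrary | $\Theta(K)$ |

The upper bounds follow from Theorems 2 and 3. The last three lower bounds hold even when $c\equiv1$, so that discarded tokens are free. The loss there arises because a pre-draft policy cannot choose the context in which its next round begins.

### 5.3 From prediction error to completion time

Let $h_{n,j}=1-s_{n,j}/s_{n,j-1}$ be the rejection hazards, with $h_{n,j}=0$ when $s_{n,j-1}=0$. For pre-draft forecasts $\hat h_{n,j}\in[0,1]$, put
$$\hat s_{n,j}=\prod_{r\le j}(1-\hat h_{n,r}),\qquad\mathcal E_n=\sum_{j=1}^K s_{n,j-1}(\hat h_{n,j}-h_{n,j})^2.$$
The quantity $\mathcal E_n$ is the excess loss in Lemma 1 of Anand et al. (2026).

**Corollary 1 (Predicted hazards).** *For every $0<\delta<\frac12$, Algorithm 1 run on $\hat s$ satisfies*
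$$\mathbb EJ\le\rho_{1/2-\delta}\,\mathrm{OPT}+\frac{K\,c(M)}{\delta^2}\;\mathbb E\sum_{\text{round starts }n}\mathcal E_n.$$
*Each exploration round that overrides the rule adds at most $c(M)$.*

We always have $\mathrm{OPT}\ge c(1)\,\mathbb EN/M$. Hence any learner whose expected excess loss and number of exploration rounds are $o(\mathbb EN)$ attains the ratio $\rho_{1/2-\delta}$ asymptotically.

## 6 Conclusion and Future Work

The survival curve contains enough information to choose a horizon with the optimal worst-case order, and its median suffices. Dividing expected gain by cost can instead lose a factor of order $\sqrt K$.

These are worst-case results. We report no experiments and do not claim that the median rule beats the throughput rule on typical text. Freshness is an assumption that remains to be measured on trained heads. Our model has one sequence, token-level verification, and a cost that depends only on the window. The last three lower bounds in Theorem 4 use correlated heads, and we leave open whether fresh independent heads have a smaller price of commitment.

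---

**Guide to the appendices.**

- Appendix A proves the upper bound for the throughput rule.
- Appendix B proves the guarantees for the median and planning rules.
- Appendix C proves the lower bounds on the price of commitment.

## A How Much the Throughput Rule Can Lose

*Proof of the upper bound in Theorem 1.* Here $c(m)=1-\beta+\beta m$. Let $B$ be the number of breaks. Every schedule has at least $B$ rounds, and $c(m)/m$ is nonincreasing. Therefore
$$\mathrm{OPT}\ge(1-\beta)\,\mathbb EB+\beta\,\mathbb EN,\qquad\mathrm{OPT}\ge\frac{c(M)}M\,\mathbb EN.\tag{3}$$

Consider a round of the throughput rule with window $m=k+1$, cost $C=c(m)$ and expected gain $G$. Let $s=\Pr(L_n>m\mid\mathcal F_n)$ be the probability that it does not end at a break. Set
$$A=(1-\beta)(1-s)+\beta G.$$
The expected sum of $A$ over all rounds equals the first lower bound in (3). Comparison with horizon $0$ gives $G\ge C$.

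We claim that $A\ge1-\beta+\beta^2m$, unless $m=M$ and $\beta M<1$. First suppose that $sC\le\beta G$. Comparison with horizon $k+1$ shows that this holds whenever $m<M$. Then
$$A\ge1-\beta+\beta G\Bigl(1-\frac{1-\beta}C\Bigr)\ge1-\beta+\beta(C-1+\beta)=1-\beta+\beta^2m.$$
Otherwise $m=M$ and $s>\beta G/C\ge\beta$. Since $G\ge1+Ks$, we have $A\ge1+s(\beta M-1)$. This proves the claim when $\beta M\ge1$.

Whenever the claim applies, the AM–GM inequality gives
$$\frac CA\le1+\frac{\beta(1-\beta)m}{1-\beta+\beta^2m}\le1+\tfrac12\sqrt M.$$
In the remaining case $C=c(M)<2$. Using $1-s\le A$ and $Ms\le G$, we get
$$C=C(1-s)+Cs\le2A+\frac{c(M)}MG.$$
Since $M\ge4$, every round satisfies $C\le(1+\frac12\sqrt M)A+c(M)G/M$. Summing over rounds and applying (3) completes the proof. ∎

## B Proofs of the Completion-Time Guarantees

*Proof of Lemma 1.* Put $\sigma=\tau_t$. It takes at most $M$ values and satisfies $\sigma-n\le M$, which settles the case of an arbitrary drafter.

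*Two budgets.* Let $H_i\in[0,\ln M]$ be the Shannon entropy of the conditional law of $\sigma$ given $\mathcal F_i$. Consider a round that starts at $u\in[n,\sigma)$ with window $m$. Write $w=u+m$, $\tau=\tau_u$ and $T=\min\{w,\tau\}$, and define
$$d=\Pr(\sigma\le T\mid\mathcal F_u),\qquad I=\mathbb E[H_u-H_T\mid\mathcal F_u]\ge0.$$
At most one such round reaches $\sigma$, and the entropy differences of consecutive rounds telescope. Summing over these rounds gives
$$\mathbb E\Bigl[\sum d\Bigm|\mathcal F_n\Bigr]\le1,\qquad\mathbb E\Bigl[\sum I\Bigm|\mathcal F_n\Bigr]\le\ln M.\tag{4}$$

Now fix a $\theta$-balanced round and condition all probabilities on $\mathcal F_u$. Let $F(i)=\Pr(\sigma\le i)$. Let $\mu$ be the law of $(T,\sigma)$, and let $\mu^\otimes$ be the product of its marginals. Since $T$ is $\mathcal F_T$-measurable, $I\ge D_{\mathrm{KL}}(\mu\|\mu^\otimes)$. Apply the variational inequality $D_{\mathrm{KL}}(\mu\|\mu^\otimes)\ge\mathbb E_\mu f-\ln\mathbb E_{\mu^\otimes}e^f$ with $f=\lambda\mathbf 1_A$. Using $\ln x\le x-1$, we obtain
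$$I\ge\lambda\,\mu(A)-(e^\lambda-1)\,\mu^\otimes(A)\qquad\text{for every set $A$ and every real $\lambda$.}\tag{5}$$

*Monotone drafters.* If $\tau\le w$, then $T=\tau\ge\sigma$. Hence $d\ge\theta$, and (4) gives the bound $1/\theta$.

*$\kappa$-fresh drafters.* Take $A=\{(i,v):i=w,\ v\le w\}$, so that $\mu(A)\le d$. By (1) and (2),
$$\mu^\otimes(A)=\Pr(\tau\ge w)\,F(w)\ge\theta^2/\kappa.$$
With $\lambda=-1$, inequality (5) gives $I+d\ge\theta^2/(2\kappa)$. Sum over balanced rounds and apply (4).

*Fresh drafters.* Fix an integer $b>e^{1/\theta}$ and take
$$A=\{(i,v):i<v,\ F(v)-F(i)\le1/b\}.$$
For each $i$, the admissible values $v$ have total probability at most $1/b$ under the law of $\sigma$. Thus $\mu^\otimes(A)\le1/b$.

For every $j\le w$, freshness gives $\Pr(\tau\le j)\le\Pr(\sigma\le j)$. Removing the common part of these two events yields
$$\Pr(\tau\le j<\sigma)\le\Pr(\sigma\le j<\tau)\le d.\tag{6}$$
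For $a=0,\dots,b-1$, let $j_a$ be the largest $j\in[u,w]$ with $F(j)\le a/b$. It exists because $F(u)=0$.

On the event $\tau\le w$ we have $T=\tau$, and one of three things happens:

1. $\sigma\le T$;
2. $(T,\sigma)\in A$;
3. $F(\sigma)-F(\tau)>1/b$.

In the third case, $a=\lceil bF(\tau)\rceil$ satisfies $F(\tau)\le a/b<F(\sigma)$. Hence $a\le b-1$ and $\tau\le j_a<\sigma$. By (2), (6) and a union bound, $\theta\le d+\mu(A)+bd$. Taking $\lambda=\ln b$ in (5) now gives
$$I+(b+1)\,d\ln b\ge\theta\ln b-1.$$
By (4), the expected number of balanced rounds is at most
$$\frac{\ln M+(b+1)\ln b}{\theta\ln b-1}.$$
The choice $b=\lceil\ln M/(\ln\ln M)^2\rceil$ gives the stated bound as $K\to\infty$. ∎

*Proof of Theorem 2.* Run the policy and an arbitrary schedule on the same text and the same uniforms. Write $S_j=(a_j,a_{j+1}]$, taken to be empty once the schedule has finished. For a round of the policy, let $R$ be the interval of positions that it commits.

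A balanced round with window $m$ has $|R|=m$ with conditional probability at least $\theta$. Together with subadditivity, this gives
$$\mathbb E\sum_{\text{balanced}}c(m)\le\frac1\theta\,\mathbb E\sum_{\text{balanced}}c(|R|)\le\frac1\theta\sum_j\mathbb E\sum_{\text{balanced}}c(|R\cap S_j|).\tag{7}$$

Fix $j$ and $y\ge0$. Let $Z_{j,y}$ count the balanced rounds with $c(|R\cap S_j|)>y$. Let $\nu$ be the right endpoint of $R\cap S_j$ for the first such round, with $\nu=\infty$ if there is none. Then $\nu$ is a stopping time, and $\nu<\infty$ implies $c(|S_j|)>y$.

Every later counted round starts in $[\nu,a_{j+1})\subseteq[\nu,\tau_{a_j})$. Applying Lemma 1 on each event $\{a_j=t,\ \nu=n\}\in\mathcal F_n$ gives
$$\mathbb EZ_{j,y}\le(1+\Gamma_\theta)\Pr(\nu<\infty)\le(1+\Gamma_\theta)\Pr\bigl(c(|S_j|)>y\bigr).$$
Integrating over $y$ bounds the $j$th expectation on the right of (7) by $(1+\Gamma_\theta)\,\mathbb Ec(|S_j|)$. Sum over $j$ and take the infimum over schedules. ∎

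*Proof of Theorem 3.* We first show that, given $\mathcal F_n$, the rule's expected cost from a round start $n$ to the next break is at most $V_n$. Let $(m_1,m_2,\dots)$ be its optimal plan. On $\{L_n>m_1\}$, the tail $(m_2,m_3,\dots)$ is a candidate plan at $n+m_1$. Therefore
$$V_n\ge c(m_1)+\mathbb E\bigl[\mathbf 1\{L_n>m_1\}\,V_{n+m_1}\mid\mathcal F_n\bigr].$$
The claim follows by backward induction on $n$, since $N$ is bounded.

Let $\mathcal B$ consist of $0$ and the breaks before $N$. This set does not depend on the decoder, and the claim gives $\mathbb EJ\le\mathbb E\sum_{n\in\mathcal B}V_n$. Bounding each $V_n$ by the cost of the constant plan $(m,m,\dots)$ proves the comparison with the fixed window $m$.

Let $\bar c(\ell)$ be the least total cost of windows whose lengths sum to at least $\ell$. Every schedule stops at every break, so $\mathrm{OPT}\ge\mathbb E\sum_{n\in\mathcal B}\bar c(L_n)$.

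We now use the standard randomized bidding sequence. Draw $\xi$ uniformly from $[0,1)$. For each integer $i$ with $e^{i+\xi}\ge c(1)$, in increasing order, append windows of greatest total length subject to total cost at most $e^{i+\xi}$. This plan covers distance $\ell$ by the end of the first stage whose budget is at least $\bar c(\ell)$. That budget has the law of $\bar c(\ell)e^\xi$, and the budgets up to it sum to at most $e/(e-1)$ times as much. Hence
$$\mathbb E_\xi\operatorname{cost}(\pi,\ell)\le\frac e{e-1}\,\bar c(\ell)\,\mathbb Ee^\xi=e\,\bar c(\ell).$$
A minimum over plans is at most this average, so $V_n\le e\,\mathbb E[\bar c(L_n)\mid\mathcal F_n]$. Summing over $n\in\mathcal B$ finishes the proof. ∎

*Proof of Corollary 1.* Suppress $n$. As in Anand et al. (2026), telescoping gives
$$\hat s_j-s_j=\sum_{r\le j}s_{r-1}(h_r-\hat h_r)\prod_{r<v\le j}(1-\hat h_v).$$
By Cauchy–Schwarz, $|\hat s_j-s_j|\le\sqrt{K\mathcal E}$ for $j\le K$.

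If $K\mathcal E\le\delta^2$, the chosen horizon satisfies $s_k\ge\frac12-\delta$ and $s_{k+1}\le\frac12+\delta$. For $k=K$, the second inequality uses $s_M=0$. Such rounds are $(\frac12-\delta)$-balanced, so Theorem 2 bounds their cost. Every other non-exploration round costs at most $c(M)\le c(M)K\mathcal E/\delta^2$. ∎

## C Lower Bounds on the Price of Commitment

This appendix completes the proof of Theorem 4. In every instance, the text determines which proposals are accepted. By fixing the seed and the uniforms, we may therefore assume that the pre-draft policy is deterministic.

### C.1 Autoregressive drafters

We embed online bidding. Fix integers $2\le g<h$, put $b=h^2+1$, and suppose that $M\ge b^h$. The cost
$$c(m)=\min\bigl\{h,\max\{1,\lceil\log_bm\rceil\}\bigr\}$$
is nondecreasing and subadditive.

Draw $Z\in\{g,\dots,h\}$ with $\Pr(Z\ge z)=g/z$. The text has length $b^Z$ and consists of filler tokens, then a cue token, then a final token. The drafter agrees with the target except that it gets the final token wrong. The rule that stops after drafting the cue pays $Z$, and $\mathbb EZ\le g(1+\ln(h/g))$.

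A pre-draft policy follows a fixed sequence of windows until it commits the cue. List the record values of their costs that are at least $g$ as $z_1<z_2<\cdots$. Append $h$ if it is missing, and put $z_0=g-1$.

When $Z=z$, the policy pays at least $\sum_{i:z_{i-1}<z}z_i$. This is immediate if it has used a window of cost at least $z$ by the time it commits the cue. Otherwise all its windows up to that time have length at most $b^{z-1}$. It then uses at least $b-1=h^2$ of them, and $h^2\ge\sum_iz_i$.

Using $z_i\ge g$ and the inequality $x\ge e\ln x$, we get
$$\mathbb EJ\ge g\sum_i\frac{z_i}{z_{i-1}+1}\ge\frac{g^2}{g+1}\sum_i\frac{z_i+1}{z_{i-1}+1}\ge\frac{e\,g^2}{g+1}\ln\frac{h+1}g.$$
Letting $h\to\infty$ and then $g\to\infty$ shows that the price tends to $e$. ∎

### C.2 A hidden starting position

The remaining instances have $c\equiv1$ and $N\le M$.

**Prescribing the reaches.** Any stopping times $\tau_n\in(n,N]$ of the text are the reaches of some causal drafter. At a prefix on which $\tau_n\ge i$, let $q_{n,i}$ be the target conditioned on the tokens that keep $\tau_n>i$. If there are no such tokens, propose a symbol that the target never emits. The ratio $q/p$ is at least $1$ on the retained tokens and is $0$ on the others, as required.

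**The preamble.** Fix an integer $r\ge2$ and draw $W$ uniformly from $\{1,\dots,8r\}$. Put $a=W+1$. The first $a$ tokens are filler, except for a cue at position $W$. A *body*, independent of $W$, begins at position $a+1$. For every $n<a$, set $\tau_n=a+1$.

A token-by-token rule stops after drafting the cue and receives position $a$ as its bonus token. In each construction below it then needs at most two more rounds, so it pays at most $3$.

A pre-draft policy aims at a fixed sequence of endpoints until it sees the cue. With probability at least $3/4$, none of the first $r$ endpoints lies in $\{W,W+1\}$. In that case it either spends $r$ rounds in the preamble, or skips $a$ and ends a round at $a+1$.

Let $Y$ be the least number of rounds in which the realized text can be finished from position $a+1$. In our constructions $Y$ depends only on the body. Therefore
$$\mathbb EJ\ge\tfrac34\,\mathbb E\min\{r,Y\}.\tag{8}$$

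### C.3 Fresh drafters

*Instance.* Put $b=2r$ and $d_r=a+1$. For $\ell=r,\dots,1$, the token at position $d_\ell$ is an independent uniform digit $D_\ell\in\{0,\dots,b-1\}$.

- If $D_\ell=0$, set $\sigma=d_\ell$ and draw no more digits.
- Otherwise set $d_{\ell-1}=d_\ell+D_\ell b^{\ell-1}$.

If no digit is zero, set $\sigma=d_0$. All other tokens are filler, and $N=d_r+b^r$. Whenever $d_\ell$ is defined, $d_\ell\le\sigma<d_\ell+b^\ell$. In particular, $\sigma<N$.

Set $\tau_a=\sigma$. If $n\in[d_{\ell+1},d_\ell)$ with $1\le\ell<r$ and $D_\ell\ne0$, set $\tau_n=d_{\ell-1}$. For every other $n>a$, set $\tau_n=N$. These are stopping times of the text.

*Freshness.* By construction, $\tau_t\le\tau_n$ whenever $t\le n$ and $t\ne a$. It remains to check (1) for $t=a<n<\sigma$. Here $n\in[d_{\ell+1},d_\ell)$ for some $0\le\ell<r$. If $\ell=0$, then $\tau_n=N>\sigma$, so assume $\ell\ge1$.

Given $\mathcal F_n$, the position $d_\ell$ is known and $D_\ell$ is uniform. Inequality (1) is trivial for $i<d_\ell$ and for $i\ge N$. For $d_\ell\le i<N$,
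$$\{\tau_n\le i<\sigma\}\subseteq\bigl\{D_\ell=\lfloor(i-d_\ell)/b^{\ell-1}\rfloor\bigr\},\qquad\{\sigma\le i<\tau_n\}\supseteq\{D_\ell=0\}.$$
The first event has probability at most $1/b$, and the second has probability at least $1/b$. Hence $\Pr(\tau_n\le i\mid\mathcal F_n)\le\Pr(\sigma\le i\mid\mathcal F_n)$.

*Round count.* With probability $(1-1/b)^r\ge\frac12$, no digit is zero. On this event, induction shows that $j$ rounds starting from $d_r$ end no later than $d_{r-2j}$, as long as $2j\le r$. Thus $Y\ge r/2$, and (8) gives $\mathbb EJ\ge3r/16$.

Since $N\le8r+2+(2r)^r$, we may take $r=(1-o(1))\ln K/\ln\ln K$. ∎

### C.4 $\kappa$-fresh drafters

*Instance.* Put $d_r=a+1$. For $\ell=r,\dots,1$, the token at $d_\ell$ independently announces a *short* stage with probability $1/\kappa$ and a *long* stage otherwise. Set $d_{\ell-1}=d_\ell+1$ for a short stage and $d_{\ell-1}=d_\ell+2^\ell$ for a long one. All other tokens are filler, and $N=d_0$.

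Set $\tau_a=N$. For $n>a$, set $\tau_n=d_{\ell-1}$, where $\ell$ is the first long stage announced after position $n$. If there is no such stage, set $\tau_n=N$.

*Freshness.* The reaches are nondecreasing for $n\le a$, and every reach is at most $N$. It therefore suffices to show that
$$\Pr(\tau_n\le i\mid\mathcal F_n)\le\kappa\Pr(N\le i\mid\mathcal F_n)\qquad\text{for }n>a.$$
If every stage has been announced, then $\tau_n=N$ and there is nothing to prove. Otherwise let $L$ be the next stage to be announced, and condition on $\mathcal F_n$.

For $0\le\ell\le L$, let $E_\ell$ be the event that stages $L,\dots,\ell+1$ are all short. The possible values of $\tau_n$, in increasing order, are
$$v_0=d_L+L,\qquad v_\ell=d_L+L-\ell+2^\ell\quad(1\le\ell\le L),$$
and $\{\tau_n\le v_\ell\}=E_\ell$. On $E_0$ we have $N=v_0$. For $\ell\ge1$, on $E_{\ell-1}$ we have
$$N\le d_L+(L-\ell+1)+(2^\ell-2)<v_\ell.$$
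Hence $\Pr(\tau_n\le v_\ell)=\kappa\Pr(E_{\ell-1})\le\kappa\Pr(N\le v_\ell)$. The inequality holds at every atom of $\tau_n$, and so it holds for every $i$.

*Round count.* A round that starts after $a$ commits at most two announcements of long stages. So $Y$ is at least half the number of long stages among $r-1,\dots,1$. By (8),
$$\mathbb EJ\ge\tfrac38(r-1)(1-1/\kappa).$$
Since $N\le8r+2^{r+1}$, we may take $r=\log_2K-O(1)$. ∎

### C.5 Arbitrary drafters

Let the body consist of filler tokens, with $N=a+1+r$. Set $\tau_a=N$, and set $\tau_n=n+1$ for $n>a$. Then $Y=r$, so (8) gives $\mathbb EJ\ge3r/4$. Since $N\le9r+2$, we may take $r=\lfloor(K-1)/9\rfloor$. ∎
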